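# Bounding Representational Shifts in Continual Learning: A Proof from Two Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns tasks in sequence can lose the hidden features it built for earlier tasks. Kim, Kim and Sohn (2025) measure this loss by the *representation discrepancy*, the error left after the best linear alignment of the new features with the old ones. Their main theorem bounds the discrepancy by a rational function of the drift in the preceding layer, and its proof passes through an auxiliary matrix optimization problem. In this paper, we prove the same theorem in a few lines, with the same constants and no optimization. We test two linear maps, the zero map and the map that aligns the weights, and take a weighted average of the two resulting inequalities. Taking their minimum instead gives a stronger bound, which we show to be the best possible in terms of the same quantities.

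## 1. Introduction

In continual learning, a single model is trained on one task after another, and later training can damage what was learned earlier (McCloskey & Cohen, 1989). When this damage is measured in the hidden layers, it is called *representation forgetting* (Davari et al., 2022).

A change in the hidden features need not be a loss, since a linear classifier can undo any invertible linear change. Kim et al. (2025) therefore compare two snapshots $h_t$ and $h_{t+\Delta t}$ of a model only after aligning their $k$-th layer features linearly. Their main result, Theorem 1 of their paper, bounds the remaining error $D$ in the form

$$
D\le A\cdot\frac{\omega^2+\omega}{\omega^2+1}.
$$

Here $\omega$ is the relative drift of layer $k-1$, and $A$ depends only on the earlier model and its data.

The fraction is the weighted average of $1$ and $\omega$, with weights proportional to $\omega^2$ and $1$. It is therefore enough to prove $D\le A$ and $D\le A\omega$ separately, and each of these follows from one explicit alignment.

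**Main Contributions:**

- We give a short, self-contained proof of the main theorem of Kim et al. (2025) at full strength (Thm. 1). It removes the error decomposition, the matrix optimization problem and the Frobenius-norm surrogate from the original argument.
- The same lines give a stronger bound (Cor. 1). An example with two inputs and diagonal weights shows that this bound cannot be improved (Prop. 1).

## 2. Related Works

### 2.1. Continual Learning Theory

Guha & Lakshman (2024) treat training on a new task as a perturbation of the weights and bound the resulting change in the output. To remove weight norms from their bounds, they use the layer cushion and the activation contraction, which originate in Arora et al. (2018). The spectral-norm form of the cushion used below is that of Guha & Lakshman.

The closest work is Kim et al. (2025). The metric, the alignment assumption and the statement of Thm. 1 are theirs, and theirs is the only earlier proof of it that we know. We retain two ingredients of that proof: the Lipschitz estimate for ReLU, and the use of the two constants above to remove the weight norm. Both are written out in full below, and Sec. 4.2 compares the two proofs.

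### 2.2. Representation Forgetting and Linear Alignment

Davari et al. (2022) assess representation forgetting through the accuracy of linear probes. Comparing two networks through a linear map between their features is also the basis of model stitching (Lenc & Vedaldi, 2015; Bansal et al., 2021).

Building such a map from the weights and bounding its error by an operator norm is a standard step. For instance, Lee & Kondor (2026, Theorem B.5) use it to pass from agreement of outputs to alignment of hidden states. Our proof does not invoke any result from these works.

## 3. Problem Setup

We use the setting of Kim et al. (2025). An $L$-layer ReLU network is trained on tasks $1,\dots,N$ in order. Task $t$ has a finite input set $X_t$, and $h_t$ is the model obtained after that task. Its layers compute

$$
h_t^0(x)=x,\qquad h_t^1(x)=W_t^1x,\qquad h_t^k(x)=W_t^k\,\phi\big(h_t^{k-1}(x)\big)\quad(2\le k\le L),
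$$

where $\phi$ is the coordinatewise ReLU and $h_t^k(x)\in\mathbb R^{w_k}$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The upper bounds use only two properties of $\phi$:

$$
\|\phi(u)\|\le\|u\|,\qquad \|\phi(u)-\phi(v)\|\le\|u-v\|.
$$

Throughout, we fix two tasks $t<t'=t+\Delta t$.

**Definition 1 (Size and Relative Drift).** The representation space $\mathcal R_t^k(h_t)=\{h_t^k(x):x\in X_t\}$ has size

$$
R_k:=\|\mathcal R_t^k(h_t)\|=\max_{x\in X_t}\|h_t^k(x)\|.
$$

When $R_k>0$, the relative drift of layer $k$ is

$$
\omega_t^k(\Delta t):=\frac{1}{R_k}\,\max_{x\in X_t}\|h_t^k(x)-h_{t'}^k(x)\|.
$$

**Definition 2 (Representation Discrepancy; Kim et al., 2025).** The discrepancy at layer $k$ is

$$
D_t^k(h_t,\Delta t):=\min_{T\in\mathbb R^{w_k\times w_k}}\ \max_{x\in X_t}\|h_t^k(x)-T\,h_{t'}^k(x)\|.
$$

## 4. Theory

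Sec. 4.1 contains the theorem and its entire proof. Sec. 4.2 compares this proof with the original one, and Sec. 4.3 records the stronger bound that it gives.

### 4.1. Bounding the Representation Discrepancy

The theorem has one assumption and involves two constants.

**Assumption 1 (Kim et al., 2025).** For every $k\in[L]$, some matrix $T_0\in\mathbb R^{w_k\times w_k}$ satisfies $T_0W_{t'}^k=W_t^k$.

Kim et al. formulate this for randomly initialized networks with equal hidden widths, and for all pairs of tasks. We need it only for the layer and the pair under consideration, with any initialization and any widths.

**Definition 3 (Layer Cushion).** The layer cushion $\mu_t$ is the least positive number such that, for all $k\in[L]$ and $x\in X_t$,

$$
\|W_t^k\|\,\|\phi(h_t^{k-1}(x))\|\le\mu_t\,\|W_t^k\phi(h_t^{k-1}(x))\|.
$$

**Definition 4 (Activation Contraction).** The activation contraction $c_t$ is the least positive number such that, for all $k\in[L]$ and $x\in X_t$,

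$$
\|h_t^{k-1}(x)\|\le c_t\,\|\phi(h_t^{k-1}(x))\|.
$$

As in the original statement, the quantities in the theorem are understood to be defined. That is, $\mu_t$ and $c_t$ exist and $R_{k-1}>0$.

**Theorem 1 (Kim et al., 2025, Theorem 1).** *Under Assumption 1, for every layer $k\in[L]$,*

$$
D_t^k(h_t,\Delta t)\le\mu_tc_t\,\|\mathcal R_t^k(h_t)\|\;\frac{\omega^2+\omega}{\omega^2+1},
\qquad\text{where }\omega=\omega_t^{k-1}(\Delta t).
$$

*Proof.* Write $D=D_t^k(h_t,\Delta t)$ and $W=W_t^k$, and take $T_0$ from Assumption 1. If $k=1$, then $T_0h_{t'}^1=h_t^1$ and $D=0$, so let $k\ge2$.

For $x\in X_t$, the inequality $\|\phi(u)\|\le\|u\|$, Def. 4 and Def. 3 give, in this order,

$$
\|h_t^k(x)\|\le\|W\|\,\|h_t^{k-1}(x)\|\le c_t\|W\|\,\|\phi(h_t^{k-1}(x))\|\le\mu_tc_t\|h_t^k(x)\|.
$$

Maximizing over $x$, we obtain

$$
R_k\le\|W\|R_{k-1}\le\mu_tc_tR_k. \tag{1}
$$

The choice $T=0$ in Def. 2 gives

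$$
D\le R_k\le\mu_tc_tR_k. \tag{2}
$$

Since $T_0W_{t'}^k=W$ and $\phi$ is $1$-Lipschitz, the choice $T=T_0$ gives

$$
D\le\max_{x\in X_t}\big\|W\big(\phi(h_t^{k-1}(x))-\phi(h_{t'}^{k-1}(x))\big)\big\|\le\|W\|R_{k-1}\,\omega\le\mu_tc_tR_k\,\omega. \tag{3}
$$

Adding $\omega^2$ times (2) to (3) yields $(\omega^2+1)D\le\mu_tc_tR_k(\omega^2+\omega)$. $\square$

**Remark 1.** The proof works unchanged for any $\omega\ge\omega_t^{k-1}(\Delta t)$. It therefore also covers the restatement in the appendix of Kim et al., where the distance in the numerator of $\omega$ is maximized over all pairs of old and new features.

### 4.2. Comparison with the Original Proof

The proof of Kim et al. (2025, Appendix A.1) has three stages.

1. It splits the error of a general map $T$ into two terms, which gives $D\le R_{k-1}\big(\omega\|M\|+\|M-W\|\big)$ with $M=TW_{t'}^k$.
2. It replaces this objective by a smooth surrogate, proportional to $\omega^2\|M\|_F^2+\|M-W\|_F^2$. A gradient computation finds the minimizer $M=W/(1+\omega^2)$, which is then substituted into the first objective.
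3. It removes $\|W\|$ by means of $\mu_t$ and $c_t$.

The third stage survives as the second inequality of (1), and the first two are no longer needed. The triangle inequality explains why nothing is lost. For every $M$,

$$
\omega\|M\|+\|M-W\|\ \ge\ \min\{1,\omega\}\big(\|M\|+\|M-W\|\big)\ \ge\ \min\{1,\omega\}\|W\|,
$$

and equality holds at $M=0$ if $\omega\ge1$ and at $M=W$ if $\omega\le1$. Thus the problem in the first stage is solved exactly by one of our two maps. The surrogate selects the intermediate map $T_0/(1+\omega^2)$, and this is the source of the rational function.

### 4.3. A Sharp Bound on the Representation Discrepancy

Omitting the final average gives a better estimate.

**Corollary 1.** *In the setting of Thm. 1,*

$$
D_t^k(h_t,\Delta t)\le R_k\min\{1,\ \mu_tc_t\,\omega\}. \tag{4}
$$

*This bound never exceeds that of Thm. 1, and it is strictly smaller whenever $R_k>0$ and $\omega\notin\{0,1\}$.*

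*Proof.* Combine the first inequality of (2) with (3). By (1), the right-hand side of (4) is at most $\mu_tc_tR_k\min\{1,\omega\}$. The minimum of $1$ and $\omega$ is at most their weighted average, and is strictly smaller when they differ and both weights are positive. For $k=1$, we have $D=\omega=0$. $\square$

No further improvement is possible in terms of $R_k$, $\mu_t$, $c_t$ and $\omega$ alone.

**Proposition 1.** *Let $\mu,c\ge1$, $R>0$, $\omega>0$ and $0<s<\min\{1,\mu c\,\omega\}$. There are an input set $X_t$ and ReLU networks $h_t,h_{t'}$ satisfying Assumption 1 such that*

$$
\mu_t=\mu,\qquad c_t=c,\qquad R_2=R,\qquad \omega_t^1(\Delta t)=\omega,\qquad D_t^2(h_t,\Delta t)=sR.
$$

*Proof.* See Appendix A.1. $\square$

Prop. 1 concerns the worst case over all weights allowed by Assumption 1. It does not assert that a particular training algorithm produces these weights.

Kim et al. describe their bound as having a forgetting phase followed by a saturation phase, and they place the transition at its peak, $\omega=1+\sqrt2$. The sharp bound (4) also has two phases: it grows linearly until $\omega=1/(\mu_tc_t)$ and then stays equal to $R_k$. The overshoot and subsequent decline of the original bound come from the averaging weights.

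## 5. Conclusion

The main theorem of Kim et al. (2025) is an average of two elementary estimates. Discarding the new features costs the size of the old representation space. Aligning the weights costs at most the drift of the preceding layer times the norm of the old weight matrix. Keeping the smaller of the two costs gives the optimal worst-case bound in terms of the theorem's parameters.

## Impact Statement

This work simplifies and sharpens an existing theoretical bound. It introduces no new model, dataset or training method.

## A. Proofs

### A.1. Proof of Proposition 1

Multiplying all inputs by $R$ multiplies the sizes and the discrepancy by $R$, and leaves $\mu_t$, $c_t$ and the relative drift unchanged. We may therefore take $R=1$.

**Construction.** Let $L=2$, let all dimensions equal $3$, and let $e_1,e_2,e_3$ be the standard basis. Take $X_t=\{x_1,x_2\}$ with

$$
x_1=\mu e_1-\mu\sqrt{c^2-1}\,e_2,\qquad x_2=s\,e_3,
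$$

and set

$$
W_t^1=I,\qquad W_{t'}^1=\operatorname{diag}\Big(1,\,1,\,1-\frac{\mu c\,\omega}{s}\Big),\qquad W_t^2=W_{t'}^2=\operatorname{diag}\Big(\frac1\mu,\,1,\,1\Big).
$$

Since $s<\mu c\,\omega$, the last diagonal entry of $W_{t'}^1$ is negative. All four matrices are invertible, so Assumption 1 holds. The second-layer features are

$$
h_t^2(x_1)=h_{t'}^2(x_1)=e_1,\qquad h_t^2(x_2)=s\,e_3,\qquad h_{t'}^2(x_2)=0.
$$

As $s<1$, we have $R_2=1$.

**The two constants.** We have $h_t^0(x)=h_t^1(x)=x$, $\|x_1\|=\mu c$, $\phi(x_1)=\mu e_1$ and $\phi(x_2)=x_2$. The ratio $\|x\|/\|\phi(x)\|$ is therefore $c$ at $x_1$ and $1$ at $x_2$, so $c_t=c$.

The ratio $\|W_t^k\|\,\|\phi(x)\|/\|W_t^k\phi(x)\|$ equals $1$ at both inputs when $k=1$. When $k=2$, we have $\|W_t^2\|=1$, and the ratio is $\mu$ at $x_1$ and $1$ at $x_2$. Hence $\mu_t=\mu$.

**The drift.** The first layer has size $R_1=\max\{\mu c,s\}=\mu c$. Its feature at $x_1$ does not move, and its feature at $x_2$ moves by $\mu c\,\omega$. Hence $\omega_t^1(\Delta t)=\omega$.

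**The discrepancy.** Since $h_{t'}^2(x_2)=0$, every linear map has error exactly $s$ at $x_2$. The identity map has error $0$ at $x_1$. Hence $D_t^2(h_t,\Delta t)=s$. $\square$
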